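\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ag}{\mathsf{ag}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\limp}{\supset}

\title{Synthesis Under Borel Assumptions: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synthesis under assumptions, an agent has to achieve its goal only against those environment strategies that enforce a given assumption. Aminof, De Giacomo, Murano and Rubin showed that, for Borel specifications, this is possible exactly when the agent can enforce that the assumption implies the goal. Their proof cites Martin's theorem on Borel determinacy, and all of its difficulty lies in that citation. In this paper we give a short proof from the definitions, for Borel assumptions and arbitrary goals. Its core is a proof of Borel determinacy that uses no coverings and no inverse limits. We define one auxiliary game, which is open or closed after its first two moves, and we turn a winning strategy for it into a winning strategy for the original game by backtracking.
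\end{abstract}

\section{Introduction}

Reactive synthesis asks for an agent strategy that guarantees a specification against every behavior of the environment \citep{PR89}. An agent that plans usually knows something about its environment, and wants to rely on it. \citet{ADMR18} model such knowledge by a linear-time property that the environment can enforce, and ask the agent to succeed only against the environment strategies that do enforce it. Their main result (Theorem~5 of that paper) says that, for Borel specifications, this problem has a solution if and only if ordinary synthesis has one for
\[ \mathit{Assumption} \limp \mathit{Goal}, \]
although the two problems may have different solutions.

Their proof takes a few lines, one of which invokes the determinacy of Borel games \citep{Mar75}. So one may ask:
\begin{quote}
\emph{Can the equivalence be proved without proving Borel determinacy?}
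\end{quote}
Not in full generality, since the equivalence gives back determinacy just as quickly (Remark~\ref{rem:necessary}). A simpler proof must therefore simplify determinacy itself.

The simplest earlier proof of determinacy that we know of is the inductive one of \citet{Mar85}; see \citet{BLM24} for a streamlined version and \citet{Man26} for a formalization. It introduces \emph{coverings} of one game by another. These consist of a map on positions and a map on strategies, subject to continuity and lifting conditions. One makes a closed set clopen by a covering that fixes any prescribed number of initial moves, shows that suitable sequences of coverings have inverse limits, and iterates the two constructions through the Borel hierarchy. This leads to a second question:
\begin{quote}
\emph{Can a single explicit game replace this transfinite tower of games?}
\end{quote}

We show that it can. In our game the players build a trace together with a list of \emph{claims} about it. In an infinite play all listed claims are true, so the first claim already tells who wins the infinite plays, and the game is determined for elementary reasons. The winner then plays the original game by simulating the auxiliary one, going back to an earlier position whenever a claim is tested. One paragraph shows that the positions visited in this way contain an infinite play. We obtain the theorem of Aminof et al.\ for every Borel assumption, with no restriction on the goal (Theorem~\ref{thm:main}).

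Several ingredients come from earlier work. The moves in which one player offers a set and the other picks from it, and the use of the set of elements that a strategy never picks, come from Martin's treatment of closed sets. The backtracking follows the pattern of the debates of \citet{Coq95}. The final deduction is that of Aminof et al., combined with an observation of \citet{AL93}. Our contribution is the single game and the direct translation of its strategies. We work in ZFC and prove everything that we use.

\section{Synthesis and Borel specifications}

Let $E$ and $A$ be disjoint finite sets of Boolean variables, belonging to the environment and to the agent respectively, and put $\E=2^E$ and $\A=2^A$. In a \emph{phase}, the environment picks $s\in\E$ and then the agent picks $a\in\A$, which produces the letter $s\cup a$. A \emph{history} is a finite sequence of letters, and a \emph{trace} is an infinite one. We write $\varepsilon$ for the empty history and $\preceq$ for the (reflexive) prefix relation.

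Strategies are functions $\sigma_\ag:\E^+\to\A$ and $\sigma_\env:\A^*\to\E$. Players can recompute their own earlier moves, so we may describe a strategy in terms of everything played so far. A trace \emph{complies} with a strategy if that player's moves in it are the prescribed ones, and $\pi_{\sigma_\ag,\sigma_\env}$ is the trace that complies with both $\sigma_\ag$ and $\sigma_\env$.

We identify a specification with the set of traces satisfying it, and use $\neg$, $\wedge$ and $\limp$ (implication) for Boolean operations on such sets. A strategy \emph{realizes} $\phi$ if it produces a trace in $\phi$ against every opposing strategy or, equivalently, if every trace complying with it is in $\phi$. If the agent (resp.\ the environment) has such a strategy, then $\phi$ is \emph{agent} (resp.\ \emph{environment}) \emph{realizable}.

A \emph{cylinder} is the set of traces that extend a given history. The \emph{Borel} sets are generated from the cylinders by complements and countable unions. They include the closed sets, and all properties definable in LTL or by parity automata.

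\subsubsection*{Codes}
It is convenient to describe Borel sets with a single connective.

\begin{definition}[Codes]
\emph{Codes} are generated inductively by one rule: a partial function from histories to previously generated codes is a code. For a code $c$ and a history or trace $x$, let
\[ c[x] \doteq \{\,c(q) : q\preceq x \text{ and } c(q) \text{ is defined}\,\}. \]
Satisfaction by a trace $\pi$ is defined recursively:
\[ \pi\models c \quad\text{iff}\quad \text{there is no } d\in c[\pi] \text{ with } \pi\models d. \]
\end{definition}

The generation starts from the empty function $\emptyset$. Every code has an ordinal \emph{rank} greater than the ranks of its values, which justifies induction and recursion on codes.

\begin{lemma}\label{lem:codes}
Every Borel set is the set of traces satisfying some code.
\end{lemma}
\begin{proof}
Every trace satisfies $\emptyset$, so the code $\{q\mapsto\emptyset\}$ defines the complement of the cylinder of $q$. Given codes $c_0,c_1,\dots$, the code that maps each history $q$ to $c_{|q|}$ defines the complement of the union of their sets. Taking all the $c_n$ equal gives closure under complements, and closure under countable unions follows.
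\end{proof}

\section{The Game of Claims}\label{sec:game}

In this section and the next we fix a Borel set $\phi$ and a code $c_\phi$ for it. Here we define the auxiliary game and show that one of the players wins it.

\begin{definition}[Claims]
By recursion on the code $c$, define for all histories $h$ the set
\[ R(h,c) \doteq \{\,(g,d,Y) : g \text{ is a history},\ h\preceq g,\ d\in c[g],\ Y\subseteq R(g,d)\,\}. \]
A \emph{claim} is a triple $(h,c,X)$ with $X\subseteq R(h,c)$.
\end{definition}

Intuitively, $(h,c,X)$ asserts that the trace extends $h$ and satisfies $c$. The members of $R(h,c)$ are the objections to this assertion; they are themselves claims, with codes of smaller rank. The set $X$ says which objections count in favor of the agent.

Fix a sequence $(i_n,k_n)_{n\geq 0}$ in which every pair of natural numbers occurs infinitely often.

\begin{definition}[The game $G$]
The players maintain a \emph{current history} and a list of claims, both initially empty. To \emph{enter} a claim $(g,d,Y)$ is to append it to the list and make $g$ the current history.

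In the \emph{opening}, the agent picks a set $X\subseteq R(\varepsilon,c_\phi)$, and the environment enters either a member of $X$ or the claim $(\varepsilon,c_\phi,X)$. Then come \emph{rounds} $n=0,1,2,\dots$, each in two parts.
\begin{enumerate}
\item \emph{Phase.} The players play a phase and append its letter to the current history. Call the result $h$.
\item \emph{Test.} A test is \emph{due} if the list has an $i_n$-th claim $(g,c,X)$, the history $h$ has a prefix $q$ of length $k_n$, and $d\doteq c(q)$ is defined. In this case that claim is \emph{tested at $(h,d)$}:
\begin{center}
the agent picks a set $Y$ with $(h,d,Y)\in X$, and the environment enters a member of $Y$.
\end{center}
If no test is due, the round ends after the phase.
\end{enumerate}
A player who has to move and cannot do so loses. Since $Y\subseteq R(h,d)$ in a test, the current history only ever grows, and so an infinite play determines a trace. The agent wins an infinite play if its trace is in $\phi$, and the environment wins it otherwise.
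\end{definition}

\begin{example}
Let $\phi$ say that the trace has no prefix in a set $Z$ of bad histories, and let $c_\phi$ map each member of $Z$ to $\emptyset$. Then $R(\varepsilon,c_\phi)$ consists of the claims $(g,\emptyset,\emptyset)$ in which $g$ has a bad prefix. Entering one of them wins for the environment, so the agent should open with $X=\emptyset$. After that, a test eventually becomes due exactly if a bad prefix is played, and it leaves the agent without a move. Thus $G$ amounts to the usual safety game.
\end{example}

\begin{lemma}\label{lem:true}
The trace $\pi$ of an infinite play of $G$ satisfies the code of every claim entered in that play.
\end{lemma}
\begin{proof}
We use induction on the rank of the code $c$ of the claim. Let $d\in c[\pi]$. By the choice of $(i_n,k_n)$, some round tests the claim at $(h,d)$, for some $h$. The environment then enters a member of $R(h,d)$. The history of this new claim is a prefix of $\pi$, so its code $e$ belongs to $d[\pi]$. By induction $\pi\models e$, and hence $\pi\not\models d$. As $d$ was arbitrary, $\pi\models c$.
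\end{proof}

\begin{lemma}\label{lem:winner}
One of the players has a winning strategy in $G$.
\end{lemma}
\begin{proof}
Consider a position just after the opening. If the claim entered is $(\varepsilon,c_\phi,X)$, then by Lemma~\ref{lem:true} the trace $\pi$ of every infinite continuation satisfies $c_\phi$. If it is a member of $X$, then every such $\pi$ satisfies some $d\in c_\phi[\pi]$, and so does not satisfy $c_\phi$. In both cases a single player $Q$ wins all infinite continuations.

Now argue as \citet{GS53} do. Call a position \emph{safe} if the opponent of $Q$ has no winning strategy from it. At a safe position, if it is $Q$'s turn then some move leads to a safe position, and if it is the opponent's turn then every move does. So if our position is safe, then $Q$ can keep the play safe, is never without a move, and wins. Hence every position just after the opening is winning for one of the players.

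Finally, either the agent has an opening move $X$ such that it wins after every answer, or the environment has a winning answer to every $X$.
\end{proof}

\section{Translating from the game of claims to synthesis}\label{sec:translate}

Let $P$ be the player who wins $G$, and let $\tau$ be a winning strategy for $P$. In this section we turn $\tau$ into a strategy for the \emph{real} game, which consists of phases only. From now on, a \emph{position} is a finite partial play of $G$ that is consistent with $\tau$. In particular, $P$ is never left without a move.

\subsubsection*{The claim of a checkpoint}

A \emph{checkpoint} is a position at which the opening or a test is about to begin. For the empty checkpoint $o$, put $(h_o,d_o)\doteq(\varepsilon,c_\phi)$. For any other checkpoint $u$, let $(h_u,d_u)$ be the pair at which a claim is about to be tested. Write $R_u\doteq R(h_u,d_u)$.

\begin{definition}
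A checkpoint $u$ \emph{allows} a claim if $u$ can be extended, consistently with $\tau$, by two moves that enter this claim. The \emph{claim of $u$} is $\kappa_u\doteq(h_u,d_u,Y_u)$, where
\[
Y_u\doteq
\begin{cases}
\{\kappa\in R_u : u \text{ allows } \kappa\} & \text{if $P$ is the agent,}\\
\{\kappa\in R_u : u \text{ does not allow } \kappa\} & \text{if $P$ is the environment.}
\end{cases}
\]
\end{definition}

After the next lemma, it will no longer matter which player $P$ is.

\begin{lemma}\label{lem:allow}
Let $u$ and $v$ be checkpoints.
\begin{enumerate}
\item The empty checkpoint $o$ allows $\kappa_o$.
\item If the claim about to be tested at $v$ is $\kappa_u$, then $u$ allows $\kappa_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
In part~2 we have $h_u\preceq h_v$ and $d_v\in d_u[h_v]$, so $\kappa_v\in R_u$. Moreover, by the rule for tests,
\begin{equation}\label{eq:legal}
Y_v \text{ is a legal move at } v \quad\text{iff}\quad \kappa_v\in Y_u.
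\end{equation}

Suppose $P$ is the agent. At every checkpoint $w$, the allowed members of $R_w$ are just the members of the set that $\tau$ picks there. That is, $\tau$ picks $Y_w$. For $w=o$ this gives part~1. For $w=v$ it gives $\kappa_v\in Y_u$ by~\eqref{eq:legal}, so $u$ allows $\kappa_v$.

Suppose $P$ is the environment. At every checkpoint $w$, whatever the agent picks, $\tau$ does not answer with a member of $Y_w$. So $\tau$ must answer the opening move $Y_o$ by entering $\kappa_o$, which gives part~1. Also, $Y_v$ is not a legal move at $v$, since $\tau$ would have no answer to it. Hence $\kappa_v\in R_u\setminus Y_u$ by~\eqref{eq:legal}, so $u$ allows $\kappa_v$.
\end{proof}

\subsubsection*{The backtracking strategy}

Before each real phase, $P$ has a \emph{stored position} of $G$ with two properties:
\begin{itemize}
\item a round is about to begin, and the current history is the real history;
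\item each claim on the list carries a \emph{tag}, which is a previously met checkpoint $u$ such that the claim is $\kappa_u$.
\end{itemize}
Each checkpoint that is met is remembered, together with the tags on its list. The checkpoint $o$ counts as met from the start.

\begin{quote}
\textbf{Alg 1. Playing the real game with $\tau$}

Store an extension of $o$ by two moves that enter $\kappa_o$, and tag this claim with $o$. Then repeat forever:
\begin{enumerate}
\item Play the next real phase as $\tau$ does from the stored position, and append the two moves of this phase to that position.
\item If no test is due, store the result, with the same tags.
\item Otherwise the result is a checkpoint $v$, which is now \emph{met}. Let $u$ be the tag of the claim about to be tested; we say that $v$ \emph{attacks} $u$. Go back to $u$, with the tags it had, and extend it by two moves that enter $\kappa_v$. Tag this new claim with $v$, and store the result.
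\end{enumerate}
\end{quote}

By Lemma~\ref{lem:allow} the required extensions can be taken consistent with $\tau$. We fix a choice of them in advance, so that Alg~1 is a strategy. Step~3 preserves the two properties, because entering $\kappa_v$ completes the opening or the round that was pending at $u$, and sets the current history to $h_v$, which is the real history. Since the real history grows with each phase, no checkpoint is met twice and no position is stored twice. So their tags are unambiguous.

The stored positions need not extend one another. Nevertheless, infinitely many of them lie on one play.

\begin{lemma}\label{lem:branch}
Every trace $\pi$ that complies with Alg~1 is the trace of an infinite play of $G$ consistent with $\tau$.
\end{lemma}
\begin{proof}
Consider the checkpoints met during the whole run of Alg~1 along $\pi$. Declare that
\begin{center}
a checkpoint is \emph{good} iff no good checkpoint attacks it.
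\end{center}
This is a legitimate recursion: if $v$ attacks $u$, then $d_v$ is a value of $d_u$ and so has smaller rank. Call a stored position \emph{clean} if all its tags are good.

Some stored position is clean. If $o$ is good, the initial one is. If not, some good $v$ attacks $o$, and the position stored after this attack has $v$ as its only tag.

Next, every clean stored position $p$ has an extension by one round that is again a clean stored position. To see this, consider the real phase played from $p$. If no test is due after it, then step~2 stores such an extension. Otherwise the phase extends $p$ to a checkpoint $v$, which attacks a tag of $p$. That tag is good, so $v$ is not good. Hence some good $w$ attacks $v$. The position stored after the attack by $w$ extends $v$ and completes its round, and its tags are those of $p$ together with $w$. So it is clean.

We obtain an infinite increasing chain of stored positions. Its union is an infinite play consistent with $\tau$. The current histories of these positions are longer and longer prefixes of $\pi$, so the trace of the play is $\pi$.
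\end{proof}

This completes the proof of the theorem of \citet{Mar75}, in the form needed for synthesis.

\begin{theorem}[Borel determinacy]\label{thm:det}
If $\phi$ is Borel, then $\phi$ is agent realizable or $\neg\phi$ is environment realizable.
\end{theorem}
\begin{proof}
Take a code for $\phi$ (Lemma~\ref{lem:codes}) and a winning strategy $\tau$ in its game $G$ (Lemma~\ref{lem:winner}). By Lemma~\ref{lem:branch}, Alg~1 realizes $\phi$ if $\tau$ belongs to the agent, and realizes $\neg\phi$ if $\tau$ belongs to the environment.
\end{proof}

\section{Synthesis under Borel Assumptions}

We now return to assumptions, beginning with the definitions of \citet{ADMR18}.

\begin{definition}[Synthesis under assumptions]
An \emph{environment assumption} is an environment realizable set $\omega$ of traces. A \emph{goal} is any set $\gamma$ of traces. An agent strategy $\sigma_\ag$ \emph{realizes $\gamma$ assuming $\omega$} if $\pi_{\sigma_\ag,\sigma_\env}\in\gamma$ for every environment strategy $\sigma_\env$ that realizes $\omega$.
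\end{definition}

The next lemma is needed only for goals that are not Borel. The set $B$ is what \citet{AL93} call the realizable part of $\omega$, and the identity in the proof is theirs.

\begin{lemma}\label{lem:part}
If $\omega$ is Borel, then so is the set $B$ of traces that comply with some environment strategy realizing $\omega$.
\end{lemma}
\begin{proof}
Let $\overline{B}$ be the closed set of traces all of whose finite prefixes extend to members of $B$. We show that $B=\omega\cap\overline{B}$. The inclusion from left to right is clear. Conversely, let $\pi\in\omega\cap\overline{B}$. For each $n\geq1$, take an environment strategy $\sigma_n$ that realizes $\omega$ and with which the first $n$ phases of $\pi$ comply. Let the environment play along $\pi$ for as long as the agent does, and switch to $\sigma_n$ if the agent first departs from $\pi$ in the $n$-th phase. A trace complying with this strategy either equals $\pi$ or complies with some $\sigma_n$. So the strategy realizes $\omega$, and $\pi\in B$.
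\end{proof}

\begin{theorem}\label{thm:main}
Let $\omega$ be a Borel environment assumption and let $\gamma$ be any goal. Then these two statements are equivalent:
\begin{enumerate}
\item Some agent strategy realizes $\omega\limp\gamma$.
\item Some agent strategy realizes $\gamma$ assuming $\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\sigma_\ag$ realizes $\omega\limp\gamma$ and $\sigma_\env$ realizes $\omega$, then $\pi_{\sigma_\ag,\sigma_\env}\in\gamma$. So 1 implies 2.

Conversely, let $\sigma_\ag$ realize $\gamma$ assuming $\omega$. We may suppose that $\gamma$ is Borel. Otherwise replace it by its subset $\{\pi_{\sigma_\ag,\sigma_\env}:\sigma_\env\text{ realizes }\omega\}$, which preserves 2 and strengthens 1. This subset is Borel, as it is the intersection of the set $B$ of Lemma~\ref{lem:part} with the closed set of traces complying with $\sigma_\ag$.

No environment strategy realizes $\omega\wedge\neg\gamma$, because such a strategy would realize $\omega$, and so would produce a trace in $\gamma$ against $\sigma_\ag$. By Theorem~\ref{thm:det}, $\omega\limp\gamma$ is agent realizable.
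\end{proof}

\begin{remark}[On the need for determinacy]\label{rem:necessary}
Theorem~\ref{thm:main} implies Theorem~\ref{thm:det}, even if the goal is restricted to be a literal. Given a Borel $\phi$, add a fresh environment variable, and let $y$ say that it is true in the first phase. Put $\omega\doteq y\limp\neg\phi$ and $\gamma\doteq\neg y$. The environment realizes $\omega$ by making $y$ false. If $\neg\phi$ is not environment realizable, then this is its only way of doing so, and every agent strategy realizes $\gamma$ assuming $\omega$. Theorem~\ref{thm:main} then gives an agent strategy for $\omega\limp\gamma$, which is equivalent to $y\limp\phi$. Running this strategy with the fresh variable set to true realizes $\phi$.

Applied to an undetermined set $\phi$ \citep{GS53}, the same construction shows that Theorem~\ref{thm:main} fails if no restriction is placed on $\omega$.
\end{remark}

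\section{Conclusion and Outlook}

We have proved from the definitions that synthesis under a Borel assumption is solvable exactly when synthesis for the implication is. In comparison with the route through \citet{Mar85} or \citet{BLM24}, there is one auxiliary game and one translation of a strategy. There are no coverings to compose, no continuity conditions to maintain, and no limits of games to take. Lemma~\ref{lem:allow} is what remains of the unraveling of closed sets, and Lemma~\ref{lem:branch} replaces its transfinite iteration. The definition of $R(h,c)$ still iterates the power set operation along the code; by \citet{Fri71}, some such iteration is unavoidable.

The argument has relatives in other areas. \citet{Coq95} analyzes cut elimination as a debate between backtracking strategies, and Lemma~\ref{lem:branch} is a counterpart of his proof that debates terminate. Clean positions play the role of the true stages of \citet{Mon14}, which \citet{DGHT22} apply to the structure and separation of Borel sets. The good checkpoints form the unique stable set of a well-founded attack relation, a notion due to \citet{vNM44} and familiar in AI from argumentation \citep{Dun95}.

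Finally, our proof concerns the existence of strategies and does not give a new algorithm. If both the assumption and the goal are given in LTL or by parity automata, then determinacy of parity games suffices (see \citealp{LeR18}, for a short proof), and it also yields finite-state strategies. It would be interesting to know whether, for such specifications, the game of claims can be cut down to a finite game of useful size.

\end{document}
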